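# Pan-Private Algorithms for Streams with Overwrites Can Be Made Locally Private

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan-privacy requires the memory of a streaming algorithm to be differentially private, so that an intruder learns little about any user. Against one intrusion, it is known to permit far more accurate algorithms than local privacy. In this work, we show that this advantage disappears when users may overwrite their records. Specifically, consider any bounded-loss task on the current records, and an $\varepsilon$-pan-private algorithm that solves it on streams of sufficient length, polynomial in the number of users and the alphabet size. We convert the algorithm into a sequentially interactive locally private protocol with the same $\varepsilon$ and nearly the same loss, however much memory it uses. For one-bit records, that is, for insertions and deletions that may be redundant, the protocol is a post-processing of randomized response. For one-bit records and arbitrarily long streams, we also characterize the pan-private mechanisms whose output law depends only on the current records, up to a factor of 3 in $\varepsilon$. In the same setting, we show that the Bernoulli density estimator of Digalakis, Karystinos, and Garofalakis has the optimal leading constant for every fixed $\varepsilon$.

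**Keywords:** Differential privacy; pan-privacy; local privacy; streaming algorithms; randomized response

## 1 Introduction

A data holder may be trusted today and breached tomorrow. *Pan-privacy*, introduced by Dwork, Naor, Pitassi, Rothblum, and Yekhanin [7], lets the holder read each record in the clear, provided that whatever it stores is differentially private. This should cost less than *local privacy*, where records are randomized before anyone reads them. Amin, Joseph, and Mao [1] proved that pure pan-privacy against two intrusions is equivalent to sequentially interactive local privacy. Against one intrusion, however, the savings are large. For example, the sum of $U$ bits can be computed with constant error rather than error of order $\sqrt U$.

Records also change. Users correct their data, withdraw it, and submit it again, usually without saying what the old value was. Digalakis, Karystinos, and Garofalakis [6] observe that their density estimator `OptBern` accommodates such updates. It stores one noisy bit per sampled user and redraws that bit upon an insertion or a deletion. They tune the two Bernoulli distributions to spend the whole privacy budget, and they report that their attempt with continuous distributions did worse. This leads to a general question: when records can be overwritten, can *any* private state, for *any* task, do better than one built from locally randomized records?

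**Outline & Contributions:** We answer this question in the negative. Section 2 gives the model and related work. With $U$ users, $V$ possible values, and $\theta=\tanh(\varepsilon/2)$, our results are the following.

- **One intrusion forces local privacy (Section 3).** An $\varepsilon$-pan-private algorithm for overwrite streams of length $\mathrm{poly}(U,V,1/\theta,1/\eta)$ yields a sequentially interactive $\varepsilon$-locally private protocol whose worst-case expected loss is larger by at most $\eta$. This holds for every loss in $[0,1]$ that depends on the current records and the output. The protocol's messages are no larger than the algorithm's memory. The proof uses only that the state hides the value of the latest update, and it extends to $(\varepsilon,\delta)$-privacy with small $\delta$.
- **The Bernoulli bitarray is universal (Section 4).** For one-bit records and streams of that length, the unsampled bitarray of `OptBern` is an optimal private state for all tasks at once.
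- **Output perturbation is also forced (Section 4).** Consider mechanisms on one-bit records whose output law depends only on the current records. Those with a user-level pan-private implementation for every stream length are exactly the differentially private functions of this bitarray, up to a factor of 3 in $\varepsilon$.
- **The optimal density estimator (Section 5).** Fix $\varepsilon$, and allow arbitrarily long streams of possibly redundant insertions and deletions. With $m\le U$ bits of state and free public randomness, the optimal worst-case mean squared error is $(1+o(1))\big(\frac1{4m\theta^2}-\frac1{4U}\big)$ as $m\to\infty$.

Our simulations are information-theoretic, and we make no claim about their running time.

## 2 System Models & Definitions

We write $\log$ for the natural logarithm, $d_{\rm TV}$ for total variation distance, and $I(\cdot\,;\cdot)$ for mutual information. Throughout, $\varepsilon>0$ and $\theta=\tanh(\varepsilon/2)$, so that $e^\varepsilon=\frac{1+\theta}{1-\theta}$. For probability measures $P,P'$, let
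$$D_\varepsilon(P,P')=\sup_E\,[P(E)-e^\varepsilon P'(E)]=\int(dP-e^\varepsilon dP')_+ .$$
The measures are *$(\varepsilon,\delta)$-close* if $D_\varepsilon\le\delta$ in both directions. We omit $\delta$ when it is zero.

### 2.1 Local Privacy for Static Datasets

Each user $u\in\mathcal U=\{1,\dots,U\}$ holds a record $x_u$ from an alphabet $\mathcal V$ of size $V\ge2$. A mechanism is $\varepsilon$-differentially private if its output laws on datasets that differ in one record are $\varepsilon$-close.

**Definition 2.1 (Local privacy).** An *$\varepsilon$-randomizer* is a family $(Q_v)_{v\in\mathcal V}$ of pairwise $\varepsilon$-close probability measures. In a *sequentially interactive $\varepsilon$-local protocol*, the users speak once each, in a fixed order. User $u$ publishes a sample from $Q_{x_u}$, where the $\varepsilon$-randomizer $Q$ may depend on public coins and on earlier messages. The protocol is *noninteractive* if $Q$ does not depend on earlier messages.

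For $x\in\{0,1\}^U$, *randomized response* [15] is the array $\mathrm{RR}_\varepsilon(x)$ obtained by flipping each bit independently with probability $\frac{1-\theta}{2}$.

### 2.2 Differential Privacy for Streams with Overwrites

#### 2.2.1 The Overwrite Model

All records start at a default value. Each element of a stream $S$ is either a blank $\bot$ or an update $(u,v)$, which sets the record of $u$ to $v$. We write $\mathrm{rec}(S)\in\mathcal V^U$ for the final records.

When $\mathcal V=\{0,1\}$ with default $0$, the updates are insertions and deletions. Inserting a present user or deleting an absent one is allowed and changes nothing. The *density* $d(S)$ is the fraction of ones in $\mathrm{rec}(S)$.

An algorithm with *horizon* $T$ accepts all streams of length at most $T$. It draws a public seed $\omega$ from a countable set and keeps a state in a standard Borel space $\mathcal I$, so real-valued registers are allowed. Each step applies a Markov kernel to the current state and stream element. At the end, another kernel produces an output in a finite set $\mathcal O$; only in Section 5.2 and in the first example of Section 4.3 is the output a real number. The initial law and all kernels may depend on the seed and on the clock. The algorithm *uses $m$ bits* if $|\mathcal I|\le2^m$. The seed and the clock are free, which only strengthens our lower bounds.

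A *task* is a loss function $L:\mathcal V^U\times\mathcal O\to[0,1]$. The *risk* of an algorithm is the maximum of $\mathbb E\,L(\mathrm{rec}(S),\mathbf{Alg}(S))$ over the streams it accepts. The risk of a protocol is its maximum expected loss over datasets.

| Notation | Description |
|---|---|
| $U$, $V$ | Numbers of users and of values |
| $\mathrm{rec}(S)$ | Records at the end of stream $S$ |
| $S_x$ | The stream $(1,x_1),\dots,(U,x_U)$ |
| $\omega$, $\sigma_t$ | Seed, and state after $t$ steps |
| $\theta$ | $\tanh(\varepsilon/2)$ |

*Table 1: Notations.*

#### 2.2.2 Privacy Definitions

Two streams of equal length are *user-level adjacent* if there is a user $u$ such that, wherever they differ, each holds a blank or an update of $u$. Blanks let us express the addition and removal of updates without changing the clock.

**Definition 2.2 (Pan-privacy and state privacy).** An algorithm is:

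- *user-level $(\varepsilon,\delta)$-pan-private* if, for every $t$, the laws of $(\omega,\sigma_t,\text{output})$ on user-level adjacent streams are $(\varepsilon,\delta)$-close;
- *user-level $(\varepsilon,\delta)$-state-private* if the same holds for $(\omega,\sigma_t)$;
- *weakly $(\varepsilon,\delta)$-state-private* if, for every $t$, the laws of $(\omega,\sigma_t)$ are $(\varepsilon,\delta)$-close on streams that differ only in the value of the $t$-th update.

Each condition implies the next. The last one also follows from event-level pan-privacy when adjacent streams may differ in the value of one update. If event-level adjacency only allows removing an update, then $\varepsilon$-pan-privacy gives weak $2\varepsilon$-state privacy.

#### 2.2.3 Related Work: Pan-Privacy and Local Privacy

The closest result is the two-intrusion equivalence of Amin et al. [1]. Their intruder sees the state immediately before and after an update, so the update rule must itself be a randomizer. Feldman et al. [9] use the same principle to reduce continually observed devices to randomized response. With one intrusion the principle fails. A counter that is initialized with noise has a private state and a deterministic update rule. We therefore have to construct a different update rule.

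Lower bounds against one intrusion are known for particular problems, including distinct counting [14, 2], uniformity testing [1], and learning and estimation [3]. For distinct counting, Balcer et al. [2] prove error $\Omega(\sqrt{U/\varepsilon})$, against the upper bound $O(\sqrt U/\varepsilon)$ of [7]. Pan-privacy has also been studied as a way to honor deletion requests [4].

Overwrites appear in the reset model of Hoffmann et al. [11] and in resettable streaming, where Cohen et al. [5] note that the known sketches are based on sampling. Our theorems are in the spirit of Li, Nguyen, and Woodruff [13], who pad a turnstile stream to force linear structure on an algorithm. We also use the fact, due to Kairouz, Oh, and Viswanath [12], that every randomizer on a bit is a post-processing of randomized response.

## 3 From One Intrusion to Local Privacy

In this section, we show how to replace the update rule of a pan-private algorithm by a randomizer.

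### 3.1 On the Use of Decoy Updates

For a stream $S$ of $T$ updates, define the random stream $\mathrm{pad}_R(S)$ as follows. Draw $r_1,\dots,r_T$ independently and uniformly from $\{1,\dots,R\}$. Just before the $t$-th update $(u_t,v_t)$, insert $r_t-1$ *decoy* updates of $u_t$ with independent uniform values. Padding does not change the final records, so an accurate algorithm stays accurate.

During a run of decoys, the information that the state holds about earlier updates can only decrease. A typical step therefore loses almost none of it. Such a step can be approximately undone by Bayes' rule, and we can alternate between doing and undoing it many times at little cost. This alternation is what lets us build a randomizer.

Formally, a *decoy experiment* is a tuple $(Z,\sigma,A,\sigma')$ with the following properties. The variable $Z$ takes finitely many values and represents the past. The value $A$ is uniform on $\mathcal V$ and independent of $(Z,\sigma)$. Given $(Z,\sigma,A)$, the next state $\sigma'$ is drawn from a kernel $K(\cdot\mid\sigma,A)$. We define the *information loss* and the *privacy defect* by
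$$\kappa=I(Z;\sigma)-I(Z;\sigma'),\qquad \gamma=\sum_{a,b\in\mathcal V}D_\varepsilon\big(\mathrm{law}(\sigma'\mid A=a),\,\mathrm{law}(\sigma'\mid A=b)\big).$$

### 3.2 Simulator & Analysis

Algorithm 1 is the new update rule. Kernels are composed from left to right.

> **Algorithm 1:** `Localize`
>
> **Input:** State $i$, value $a$. **Parameters:** A decoy experiment, an integer $n\ge1$, budget $\varepsilon$.
>
> 1. Let $F$ be the conditional law of $\sigma'$ given $\sigma$, and $B$ that of $\sigma$ given $\sigma'$. Set $N=(FB)^{n-1}F$.
> 2. For $b\in\mathcal V$, set $\ell_b(i')=V\,\mathbb P(A=b\mid\sigma'=i')$ and $\tilde\ell_b=\min\{\ell_b,\ e^\varepsilon\min_{b'}\ell_{b'}\}$.
> 3. Set $\tilde w_b(i)=\int\tilde\ell_b(i')\,N(di'\mid i)$ and $c(i)=\theta^{-1}\max_b|\tilde w_b(i)-1|$.
> 4. Return a sample from
> $$Q(di'\mid i,a)=\frac{\tilde\ell_a(i')+1+c(i)-\tilde w_a(i)}{1+c(i)}\;N(di'\mid i).$$

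The next lemma gives its guarantees. All proofs appear in the Appendix.

**Lemma 3.1.** *For every state $i$, the family $(Q(\cdot\mid i,a))_{a}$ is an $\varepsilon$-randomizer. If $\sigma''$ is drawn from $Q(\cdot\mid\sigma,A)$, then*
$$d_{\rm TV}\big((Z,A,\sigma''),(Z,A,\sigma')\big)\le n\sqrt{\kappa/2}+\frac{V}{\theta\sqrt{2n}}+\frac{2\gamma}{\theta}.$$

*Proof sketch.* Each round trip $FB$ moves the joint law with $Z$ by at most $\sqrt{\kappa/2}$. Hence we may advance the state by $N$, without reading $a$, and then reweight by the likelihood $\ell_a$. State privacy says that these likelihoods are within a factor $e^\varepsilon$ of one another. The obstacle is that the reweighted measure need not have mass one. Its excess mass is obtained by applying $n$ pairs of alternating orthogonal projections to a vector that one of the two projections annihilates. It is therefore $O(\sqrt{V/n})$ in $L^2$, regardless of the state space. Step 4 corrects the remaining discrepancy without increasing $\varepsilon$. ∎

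Call a streaming algorithm *$\varepsilon$-local* if, for every seed, time, state and user, its update kernel is an $\varepsilon$-randomizer of the value. Our main theorem is the following.

**Theorem 3.2.** *Let $T\ge1$ and $\eta\in(0,1)$. There is an integer*
$$R=O\!\left(\frac{T^7V^{10}\log(UV)}{\theta^4\eta^6}\right)$$
*with the following property. For every weakly $(\varepsilon,\delta)$-state-private algorithm $\mathbf{Alg}$ with horizon $RT$, there is an $\varepsilon$-local algorithm $\mathbf{Loc}$ with the same state space such that, for every stream $S$ of $T$ updates,*
$$d_{\rm TV}\big(\mathbf{Loc}(S),\,\mathbf{Alg}(\mathrm{pad}_R(S))\big)\le\eta+\frac{2TV^3\delta}{\theta}.$$

From now on, let $R$ be this integer for $T=U$, and put $T^*=RU$.

**Corollary 3.3.** *If a weakly $(\varepsilon,\delta)$-state-private algorithm with horizon $T^*$ has risk $\beta$ for a task, then a sequentially interactive $\varepsilon$-local protocol has risk at most $\beta+\eta+2UV^3\delta/\theta$. The order of the users can be prescribed. If the algorithm uses $m$ bits, each message has $m$ bits.*

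We make three remarks.

- *Converse.* Every noninteractive $\varepsilon$-local protocol gives a user-level $\varepsilon$-state-private algorithm with the same risk. Store one message per user and redraw it when that user is updated.
- *Deletion by identifier.* Suppose that a system only supports inserting a record for an absent user, and deleting a present user's record without being told its value. After inserting default records, we can perform an overwrite as a deletion followed by an insertion. The corollary thus applies to such systems, with horizon $U+2T^*$, if the state hides the value just inserted.
- *Transfer of lower bounds.* For constant privacy and distance parameters, testing uniformity over $\mathcal V$ takes $\Theta(V^{2/3})$ samples under pure pan-privacy, and $\Omega(V)$ under sequentially interactive local privacy [1]. Apply Theorem 3.2 to $S_x$ with i.i.d. records. A pure pan-private tester that succeeds with probability $3/4$ on the padded streams then needs $\Omega(V)$ users.

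## 4 Universal Pan-Private Bitarray

For the rest of the paper, $\mathcal V=\{0,1\}$. Algorithm 2 is `OptBern` [6] with deletions, without sampling, and with an arbitrary output step.

> **Algorithm 2:** `Bitarray`
>
> **Input:** Stream $S$, budget $\varepsilon$, randomized map $M$ on $\{0,1\}^U$.
>
> 1. Draw $\mathbf b\sim\mathrm{RR}_\varepsilon(0,\dots,0)$.
> 2. On each update $(u,v)$, redraw $b_u\sim\mathrm{RR}_\varepsilon(v)$. Ignore blanks.
> 3. Return $M(\mathbf b)$.

At every time, $\mathbf b$ is distributed as randomized response on the current records. Algorithm 2 is therefore user-level $\varepsilon$-state-private.

### 4.1 Optimality of the State

**Theorem 4.1.** *For every weakly $(\varepsilon,\delta)$-state-private algorithm $\mathbf{Alg}$ with horizon $T^*$, there is a randomized map $M$ such that, for all $x\in\{0,1\}^U$,*
$$d_{\rm TV}\big(M(\mathrm{RR}_\varepsilon(x)),\,\mathbf{Alg}(\mathrm{pad}_R(S_x))\big)\le\eta+16U\delta/\theta .$$
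*For every task, the risk of Algorithm 2 with this $M$ exceeds the risk of $\mathbf{Alg}$ by at most the same amount.*

For $\delta=0$ and horizon at least $T^*$, the optimal state-private risk of any task is thus within $\eta$ of the value of the linear program
$$\min_M\max_x\ \mathbb E\,L\big(x,M(\mathrm{RR}_\varepsilon(x))\big).$$
Continuous distributions, correlated noise, and registers shared among users cannot improve on it. The value is the same for weak and for user-level state privacy, so hiding a user's whole history costs no more than hiding the latest update.

The theorem applies equally to graph streams, with the potential edges as users. Lower bounds for noninteractive edge-local privacy, such as that of Eden et al. [8] for counting triangles, then carry over to pan-private algorithms.

### 4.2 Necessity of Output Perturbation

Full pan-privacy also constrains the output. The estimators of [6, 7] meet this constraint by adding noise to a function of the bitarray. We show that this design is forced whenever old values must leave no trace in the output.

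Let $P=(P_x)_{x\in\{0,1\}^U}$ be a family of laws on $\mathcal O$. An algorithm *implements* $P$ if its output on every accepted stream $S$ has law $P_{\mathrm{rec}(S)}$.

**Theorem 4.2.**

*(i) Suppose that, for every horizon, some user-level $\varepsilon$-pan-private algorithm implements $P$. Then there is a $2\varepsilon$-differentially private map $M$ such that $P_x$ is the law of $M(\mathrm{RR}_\varepsilon(x))$ for all $x$.*

*(ii) If $M$ is $\varepsilon'$-differentially private, then Algorithm 2 is user-level $(\varepsilon+\varepsilon')$-pan-private.*

### 4.3 On the Roles of Deletions and Duplicates

Theorem 4.1 needs both features of the model. Fix $\varepsilon$ in the following two examples.

- *Without redundant updates*, one can maintain the number of present users plus an initial $\mathrm{Laplace}(0,2/\varepsilon)$ noise, and add $\mathrm{Laplace}(0,4/\varepsilon)$ noise to the output. On such streams, one user affects the count by at most 1 and its later change by at most 2. The algorithm is therefore $\varepsilon$-pan-private, with constant error. The bitarray has error $\Omega(\sqrt U)$ by Theorem 5.2.
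- *Without deletions*, one can keep a single bit, drawn initially from $\mathrm{RR}_\varepsilon(0)$ and redrawn from $\mathrm{RR}_\varepsilon(1)$ at every insertion. This private state distinguishes empty from nonempty streams with advantage $\theta$. The bitarrays of a uniformly random singleton and of the empty set have $\chi^2$-divergence $4\theta^2/((1-\theta^2)U)$, so they give advantage $O(U^{-1/2})$.

## 5 Optimal Pan-Private Density Estimator

We now turn to the remaining ingredient of the estimators in [6], namely sampling.

### 5.1 Bounded Memory and Adaptive Sampling

A *decision tree* reads coordinates of a bitarray adaptively, never the same one twice, and samples its output from a distribution attached to the leaf it reaches.

**Theorem 5.1.** *For all $U,m,\varepsilon$ and $\eta>0$, there are a horizon $T_0$ and random streams $\tilde S_x$ of length at most $T_0$, with $\mathrm{rec}(\tilde S_x)=x$, such that the following holds. For every weakly $\varepsilon$-state-private $m$-bit algorithm $\mathbf{Alg}$ with horizon $T_0$, there is a random decision tree $\mathbf{Tree}$ with at most $2^m$ leaves satisfying*
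$$d_{\rm TV}\big(\mathbf{Tree}(\mathrm{RR}_\varepsilon(x)),\,\mathbf{Alg}(\tilde S_x)\big)\le\eta\qquad\text{for all }x.$$

The proof uses compactness and gives no polynomial bound on $T_0$.

### 5.2 Estimator & Analysis

For each horizon, take the infimum of $\max_S\mathbb E[(\tilde d(S)-d(S))^2]$ over user-level $\varepsilon$-pan-private $m$-bit algorithms with real output $\tilde d$. Let $\mathrm{MSE}^*(m,U)$ be the supremum of this quantity over horizons.

**Theorem 5.2.** *Fix $\varepsilon>0$. As $m\to\infty$, uniformly over $U\ge m$,*
$$\mathrm{MSE}^*(m,U)=(1+o(1))\left(\frac1{4m\tanh^2(\varepsilon/2)}-\frac1{4U}\right).$$
*With unlimited memory, the optimal error is $(1+o(1))/(4U\sinh^2(\varepsilon/2))$ as $U\to\infty$, and this holds already at a horizon polynomial in $U$. Both lower bounds hold under weak $\varepsilon$-state privacy.*

The first term is the leading term of the error bound in [6]. The upper bound is attained by `OptBern`, with a vanishing share of the budget spent on the output and with the Laplace noise calibrated to the rescaled estimate. In particular, adaptive sampling cannot improve the worst-case leading constant in this model, when memory is counted in bits.

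## 6 Conclusions

We showed that, on sufficiently long streams with overwrites, protection against a single intrusion gives no accuracy advantage over local privacy with the same budget. For one-bit records, the Bernoulli bitarray is an optimal state for every task. Under the further assumptions of Theorems 4.2 and 5.1, output perturbation and sampling are universal as well.

Three questions remain open. We do not know the shortest horizon that causes the collapse, or whether it can be polynomial in $\log V$. For larger alphabets, we place state privacy between noninteractive and sequentially interactive local privacy without locating it exactly. Finally, we do not know whether Theorem 4.2 has an analogue for algorithms whose output law depends on the history.

## Appendix A: Proofs for Section 3

### Proof of Lemma 3.1

We begin with *privacy*. By construction, $\min_{b'}\ell_{b'}\le\tilde\ell_a\le e^\varepsilon\min_{b'}\ell_{b'}$. Hence $\tilde\ell_a\le e^\varepsilon\tilde\ell_b$ for all $a,b$. By the choice of $c$,
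$$1+c-\tilde w_a\in[(1-\theta)c,\ (1+\theta)c].$$
These numbers are thus nonnegative and also within a factor $e^\varepsilon$ of one another. The total mass of $Q(\cdot\mid i,a)$ is $(\tilde w_a+1+c-\tilde w_a)/(1+c)=1$. So $Q$ is an $\varepsilon$-randomizer for every $i$.

We proceed with *accuracy*, in three steps.

**First, we bound the effect of the round trips.** Put $\rho=\sqrt{\kappa/2}$. Since $I(Z;\sigma,A,\sigma')=I(Z;\sigma)$, the chain rule gives
$$I(Z;\sigma,A\mid\sigma')=\kappa .$$
By Pinsker's inequality, redrawing $(\sigma,A)$ from its conditional law given $\sigma'$ alone changes the law of $(Z,\sigma,A,\sigma')$ by at most $\rho$.

Let $\lambda$ be the law of $(Z,\sigma)$, and let kernels act on its second coordinate, so that $\lambda F$ is the law of $(Z,\sigma')$. Taking marginals gives two facts:

- (a) $d_{\rm TV}(\lambda FB,\lambda)\le\rho$.
- (b) The law of $(Z,A,\sigma')$ is within $\rho$ of the measure $V^{-1}\ell_a(i')\,(\lambda F)(z,di')$.

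Kernels contract total variation, so (a) and the triangle inequality give $d_{\rm TV}(\lambda N,\lambda F)\le(n-1)\rho$. Since $V^{-1}\sum_a\ell_a=1$, the measure
$$\nu(z,a,di')=V^{-1}\ell_a(i')\,(\lambda N)(z,di')$$
is a probability measure. With (b), we obtain
$$d_{\rm TV}\big(\nu,\ \mathrm{law}(Z,A,\sigma')\big)\le n\rho. \tag{1}$$

**Next, we bound the normalization error.** Put $w_a(i)=\int\ell_a(i')N(di'\mid i)$. On the $L^2$ space of the experiment, consider the orthogonal projections $\Pi=\mathbb E[\cdot\mid\sigma]$ and $\Pi'=\mathbb E[\cdot\mid\sigma']$. Let $\xi_a=V\mathbf 1\{A=a\}-1$. Then
$$\|\xi_a\|_2^2=V-1,\qquad\Pi\xi_a=0,\qquad\Pi'\xi_a=\ell_a(\sigma')-1 .$$
Integrating a function of $\sigma'$ against $F$ applies $\Pi$, and integrating a function of $\sigma$ against $B$ applies $\Pi'$. Therefore
$$w_a(\sigma)-1=(\Pi\Pi')^n\xi_a=W\xi_a,\qquad\text{where }W=(\Pi\Pi')^n(\mathrm{Id}-\Pi).$$

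The operator $G=\Pi\Pi'\Pi$ is self-adjoint with spectrum in $[0,1]$, and $WW^*=G^{2n-1}-G^{2n}$. Thus
$$\|W\|^2\le\max_{0\le s\le1}s^{2n-1}(1-s)\le\frac1{2n}.$$
It follows that
$$\mathbb E\max_a|w_a(\sigma)-1|\le\Big(\sum_a\|W\xi_a\|_2^2\Big)^{1/2}\le\frac V{\sqrt{2n}}. \tag{2}$$

**Finally, we account for the clipping and the correction.** Let $g=\sum_{a,b}(\ell_a-e^\varepsilon\ell_b)_+$, so that $0\le\ell_a-\tilde\ell_a\le g$. The function $\ell_a$ is the density of $\mathrm{law}(\sigma'\mid A=a)$ with respect to $\mathrm{law}(\sigma')$, and hence $\mathbb E\,g(\sigma')=\gamma$. Moreover, $N$ maps $\mathrm{law}(\sigma)$ exactly to $\mathrm{law}(\sigma')$. Together with (2), this gives
$$\mathbb E\,c(\sigma)\le\frac1\theta\Big(\frac V{\sqrt{2n}}+\gamma\Big).$$

We have $Q(di'\mid i,a)\ge\tilde\ell_a(i')N(di'\mid i)/(1+c(i))$ and $\ell_a-\tilde\ell_a/(1+c)\le g+c\,\ell_a$. The distance between two probability measures is the mass of the positive part of their difference. Therefore
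$$d_{\rm TV}\big(\nu,\ \mathrm{law}(Z,A,\sigma'')\big)\le\gamma+\mathbb E\,c(\sigma)\le\frac V{\theta\sqrt{2n}}+\frac{2\gamma}\theta .$$
Adding (1) completes the proof. ∎

### Proof of Theorem 3.2

Set
$$H=T\log(UV),\qquad n=\left\lceil\frac{8T^2V^4}{\theta^2\eta^2}\right\rceil,\qquad R=\left\lceil\frac{8HT^2V^2n^2}{\eta^2}\right\rceil .$$
We first treat a stream $S$ drawn from an arbitrary distribution $\mu$ on streams of $T$ updates. We then remove $\mu$ by the minimax theorem.

**The decoy experiments.** Run $\mathbf{Alg}$ on $\mathrm{pad}_R(S)$. Let $J_0$ be its initial state, and let $J_t$ be its state just after the $t$-th true update.

Fix $t$ and condition on a *context* $C_t=(\omega,r_1,\dots,r_{t-1},u_t)$ of positive probability. Let $Z$ consist of the first $t-1$ updates of $S$. Starting from $s_0=J_{t-1}$ at clock $r_1+\dots+r_{t-1}$, feed the algorithm $(u_t,A_1),\dots,(u_t,A_R)$ with independent uniform values. Call the resulting states $s_1,\dots,s_R$. The clock stays within the horizon.

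Each $(Z,s_{r-1},A_r,s_r)$ is a decoy experiment, with parameters $\kappa_r\ge0$ and $\gamma_r$. The information losses telescope:
$$\sum_{r=1}^R\kappa_r\le I(Z;s_0)\le H. \tag{3}$$

We claim that the average of $\gamma_r$ over $\omega$ is at most $V^2\delta$. Fix $a,b$, and fix $Z$ and all earlier decoy values; these are independent of $\omega$ and $A_r$. The cases $A_r=a$ and $A_r=b$ are then two fixed streams that differ only in their last value. The average over $\omega$ of $D_\varepsilon$ between their state laws equals $D_\varepsilon$ between their laws of (seed, state). By weak state privacy, this is at most $\delta$. The joint convexity of $D_\varepsilon$ proves the claim.

Let $Q_{t,C_t,r}$ be the kernel of Algorithm 1 for the $r$-th experiment, and let $e_{t,C_t,r}$ be the distance bounded in Lemma 3.1. The index $r_t$ is uniform and independent of $(S,C_t)$. By (3) and Jensen's inequality,
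$$\mathbb E\,e_{t,C_t,r_t}\le n\sqrt{\frac H{2R}}+\frac V{\theta\sqrt{2n}}+\frac{2V^2\delta}\theta\le\frac\eta{2TV}+\frac{2V^2\delta}\theta. \tag{4}$$

**The simulator for $\mu$.** The algorithm $\mathbf{Loc}_\mu$ has seed $(\omega,r_1,\dots,r_T)$ and the initial law of $\mathbf{Alg}$. On its $t$-th update, it applies $Q_{t,C_t,r_t}$ to its state and $v_t$. In contexts of probability zero, it leaves the state unchanged. At the end, it applies the output kernel of $\mathbf{Alg}$ with clock $\sum_tr_t$. By Lemma 3.1, it is $\varepsilon$-local.

Given $S$ and this seed, let $P_t$ be the law of $J_t$, and let $\hat P_t$ be the law of the simulator's state. Then $P_{t-1}$ is the law of $s_0$ given $Z$, and $P_t$ is the law of $s_{r_t}$ given $Z$ and $A_{r_t}=v_t$.

The kernel $Q_{t,C_t,r_t}$ is designed to act on $s_{r_t-1}$. Accordingly, applying it in the simulator includes first running the $r_t-1$ decoy updates of $u_t$, with fresh uniform values. This preliminary step does not read $v_t$, so the composite kernel, which we denote by $\bar Q_{t,a}$ for the value $a$, is still an $\varepsilon$-randomizer. Define
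$$\Delta_t(z,a)=d_{\rm TV}\big(\mathrm{law}(s_0\mid Z=z)\,\bar Q_{t,a},\ \mathrm{law}(s_{r_t}\mid Z=z,A_{r_t}=a)\big).$$

The two triples in Lemma 3.1 have the same marginal on $(Z,A)$. Hence $e_{t,C_t,r_t}$ is the mean of $V^{-1}\sum_a\Delta_t(Z,a)$ over $Z$ given $C_t$. However $v_t$ depends on $Z$, it follows that
$$\mathbb E\,\Delta_t(Z,v_t)\le V\,\mathbb E\,e_{t,C_t,r_t}.$$
By contraction and the triangle inequality,
$$d_{\rm TV}(\hat P_t,P_t)\le d_{\rm TV}(\hat P_{t-1},P_{t-1})+\Delta_t(Z,v_t).$$
We sum over $t$, use (4), apply the output kernel, and average over the seed. This gives
$$\mathbb E_{S\sim\mu}\,d_{\rm TV}\big(\mathbf{Loc}_\mu(S),\mathbf{Alg}(\mathrm{pad}_R(S))\big)\le\frac\eta2+\frac{2TV^3\delta}\theta. \tag{5}$$

**Removing $\mu$.** Describe each $\varepsilon$-local algorithm with state space $\mathcal I$ by its table of output probabilities on all streams of $T$ updates. These tables form a bounded set $\mathcal C$ in a finite-dimensional space. The set is convex, because a choice between algorithms can be placed in the seed.

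The left side of (5) is linear in $\mu$, and it is convex and continuous in the table. By the minimax theorem, some table in the closure of $\mathcal C$ satisfies the bound (5) for every individual $S$. A table of $\mathcal C$ within $\eta/2$ of it on every $S$ proves the theorem. ∎

### Proof of Corollary 3.3

Run $\mathbf{Loc}$ on $S_x$, reordered as prescribed, with its seed and initial state drawn from public coins. Each user computes the next state from the previous one and publishes it. This is a sequentially interactive $\varepsilon$-local protocol whose messages lie in $\mathcal I$.

Every padded stream has records $x$, so $\mathbf{Alg}$ has expected loss at most $\beta$ on it. The loss lies in $[0,1]$, so the expected losses differ by at most the distance in Theorem 3.2. ∎

## Appendix B: Proofs for Section 4

### Proof of Theorem 4.1

Following [12], for an $\varepsilon$-randomizer $(Q_0,Q_1)$ define
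$$Q'_b=\frac{e^\varepsilon Q_b-Q_{1-b}}{e^\varepsilon-1}.$$
These are probability measures, and $Q_b=\frac{1+\theta}2Q'_b+\frac{1-\theta}2Q'_{1-b}$.

Take $\mathbf{Loc}$ from Theorem 3.2 with $T=U$ and $V=2$. Let $M(y)$ be its output on $S_y$ when every update kernel $Q$ is replaced by $Q'$. Each coordinate is read once, so $M(\mathrm{RR}_\varepsilon(x))$ has the law of $\mathbf{Loc}(S_x)$. This proves the distance bound.

On any stream with records $x$, the output of Algorithm 2 has the law of $M(\mathrm{RR}_\varepsilon(x))$. The claim about risk follows. ∎

### Proof of Theorem 4.2

*(i)* For $f:\{0,1\}^U\to\mathbb R$, write $(\mathcal Rf)(x)=\mathbb Ef(\mathrm{RR}_\varepsilon(x))$. The operator $\mathcal R$ is a tensor power of a $2\times2$ matrix with determinant $\theta$, so it is invertible. It commutes with flipping coordinate $u$, which we denote by $x\mapsto x^u$.

Define $M(o\mid\cdot)$ as the image under $\mathcal R^{-1}$ of the function $x\mapsto P_x(o)$. Then $\sum_oM(o\mid y)=1$ for all $y$. It remains to show that $M$ is nonnegative and private.

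Fix $u$, $o$ and $\eta$, and take an implementation $\mathbf{Alg}$ with horizon $T^*+1$. Given the seed, clock and state, let $h_\bot$ be the probability that the output is $o$ if one blank follows and the stream then ends. Define $h_b$ in the same way for one further update $(u,b)$.

For any stream $S$ of length at most $T^*$, the extensions by $\bot$ and by $(u,b)$ are user-level adjacent. They also give the same law of seed and state at time $|S|$. Pan-privacy for an intrusion at that time therefore implies $h_b\le e^\varepsilon h_\bot$ almost surely.

Consider the algorithm with horizon $T^*$ that updates its state as $\mathbf{Alg}$ does and outputs one bit, equal to 1 with probability
$$\Big(h_\bot-e^{-\varepsilon}\,\frac{h_0+h_1}2\Big)_+ .$$
It is weakly $\varepsilon$-state-private, and the expression in parentheses is almost surely nonnegative. Since $\mathbf{Alg}$ implements $P$, on every stream with records $x$ the bit equals 1 with probability
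$$f(x)=P_x(o)-e^{-\varepsilon}\,\frac{P_x(o)+P_{x^u}(o)}2 .$$

By Theorem 4.1, $f$ is uniformly within $\eta$ of the compact set $\{\mathcal Rg:0\le g\le1\}$. The function $f$ does not depend on $\eta$, so it belongs to that set. Thus $\mathcal R^{-1}f\ge0$, which reads
$$M(o\mid y^u)\le(2e^\varepsilon-1)\,M(o\mid y)\qquad\text{for all }y .$$
Applying this twice gives $M(o\mid y)\le(2e^\varepsilon-1)^2M(o\mid y)$, so $M(o\mid y)\ge0$. Finally, $2e^\varepsilon-1\le e^{2\varepsilon}$.

*(ii)* Take streams that are adjacent through user $u$. At any time $t$, their records differ at most at $u$, so the laws of $\mathbf b$ are $\varepsilon$-close. Condition on a common value of $\mathbf b$ at time $t$. Run both suffixes with the same coins for the updates of the other users. The final arrays then differ at most at $u$, so the conditional output laws are $\varepsilon'$-close. Multiplying the two bounds proves the claim. This argument also covers real-valued outputs. ∎

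## Appendix C: Proofs for Section 5

### Proof of Theorem 5.1

Fix a set $\mathcal I$ of $2^m$ states. Let $\mathcal K$ be the set of joint laws of $(X,J_0,\dots,J_U)$ on $\{0,1\}^U\times\mathcal I^{U+1}$ with these properties:

- $X$ is uniform and independent of $J_0$.
- Each $J_j$ is drawn from a kernel applied to $(J_{j-1},X_j)$.
- The laws of $J_j$ given $X_j=0$ and given $X_j=1$ are $\varepsilon$-close.

The set $\mathcal K$ is compact. On it, define the continuous function
$$\Lambda=\sum_{j=1}^{U-1}\big[I(X_{\le j};J_j)-I(X_{\le j};J_U)\big].$$
Given $J_j$, the prefix $X_{\le j}$ is independent of $(X_{>j},J_U)$. Hence the $j$-th term equals $I(X_{\le j};J_j,X_{>j}\mid J_U)\ge0$.

**First, we treat the case $\Lambda=0$.** For every $j\le U$, almost surely,
$$\mathrm{law}(X_{\le j}\mid J_U)=\mathrm{law}(X_{\le j}\mid J_U,J_j,X_{>j})=\mathrm{law}(X_{\le j}\mid J_j).$$
The first equality shows that the coordinates of $X$ are independent given $J_U$. Put $p_j=\mathbb P(X_j=1\mid J_U)$. The equality of the outer terms shows that $p_{\le j}$ is a function of $J_j$, and that $p_j=\mathbb P(X_j=1\mid J_j)$.

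Two consequences follow. By the third property of $\mathcal K$, we have $e^{-\varepsilon}\le p_j/(1-p_j)\le e^\varepsilon$. Also, $p_{<j}$ is independent of $X_j$, so
$$\mathbb E[p_j\mid p_{<j}]=\mathbb P(X_j=1\mid p_{<j})=\tfrac12 .$$

Write $\ell(p,1)=2p$ and $\ell(p,0)=2(1-p)$. For a state $i$ of positive probability, with associated vector $p$, Bayes' rule gives
$$\mathbb P(J_U=i\mid X=x)=\mathbb P(J_U=i\mid p)\prod_{j=1}^U\mathbb P(p_j\mid p_{<j})\,\ell(p_j,x_j).$$
By the two consequences above, the $j$-th factor is a probability distribution in $p_j$ and an $\varepsilon$-randomizer of $x_j$. We can thus sample $J_U$ by walking down the tree of prefixes of $p$ and then sampling given $p$. This tree has at most $2^m$ leaves, because $p$ is a function of $J_U$.

As in the proof of Theorem 4.1, write each randomizer as a pair $(Q'_0,Q'_1)$ applied to one bit of $\mathrm{RR}_\varepsilon(x)$. At every node, independently and in advance, draw one child from $Q'_0$ and one from $Q'_1$. If the two coincide, move to that child without reading the bit. Otherwise, read the bit and move to the corresponding child. The result is a random decision tree with at most $2^m$ leaves that reproduces the law of $J_U$ given $X=x$ exactly.

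**Next, we apply compactness.** For a law in $\mathcal K$, consider the infimum, over random decision trees with at most $2^m$ leaves, of the worst-case total variation error in reproducing $J_U$ given $X=x$. This error is continuous on $\mathcal K$ and vanishes wherever $\Lambda=0$. Hence there is $\kappa_0>0$, depending only on $U,m,\varepsilon,\eta$, such that $\Lambda\le\kappa_0$ implies an error below $\eta/2$.

**Finally, we construct the streams.** Let $R_0=\lceil2U^2/(\kappa_0\eta)\rceil$. A *level-$(U+1)$ block* is empty. A *level-$j$ block* has $R_0$ rounds. Each round is an update of user $j$ with a fresh uniform value, followed by a fresh level-$(j+1)$ block. Let $T_0$ be the length of a level-1 block.

A vector $r\in\{1,\dots,R_0\}^U$ selects nested rounds, one at each level. To obtain $\tilde S_x$, draw $r$ uniformly and cut the level-1 block after the selected update of user $U$. Then give the selected update of each user $j$ the value $x_j$. This is the last update of user $j$, so the final records are $x$.

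Let $X$ be uniform, and fix $(\omega,r)$. Let $J_{j-1}$ be the state just before the selected update of user $j$, and let $J_U$ be the final state. Their joint law with $X$ lies in $\mathcal K$. For the third property, note that $J_j$ is a post-processing of the state just after the update $(j,X_j)$, and that pure privacy survives conditioning on the seed.

Since $X$ is uniform, we may view the execution as a prefix of the uncut stream. Fix $\omega$ and $r_{\le j}$. Let $a(k)$ be the mutual information between $X_{\le j}$ and the state after $k$ rounds of the selected level-$(j+1)$ block. Within this block, the information never increases, and it is at most $U$.

The state $J_j$ occurs after $r_{j+1}-1$ rounds, and $J_U$ occurs within round $r_{j+1}$. The $j$-th term of $\Lambda$ is thus at most $a(r_{j+1}-1)-a(r_{j+1})$, whose average is at most $U/R_0$. Therefore $\mathbb E\Lambda\le U^2/R_0$, and Markov's inequality gives $\mathbb P(\Lambda>\kappa_0)\le\eta/2$.

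For each $(\omega,r)$ with $\Lambda\le\kappa_0$, use the random tree obtained above, followed by the output kernel of $\mathbf{Alg}$. Otherwise, use any one-leaf tree. The mixture has error at most $\eta$ for every $x$. ∎

### Proof of Theorem 5.2

We begin with the *upper bound*. Let $\varepsilon_2=\varepsilon m^{-1/4}$, $\varepsilon_1=\varepsilon-\varepsilon_2$ and $\theta_1=\tanh(\varepsilon_1/2)$. Put a uniform sample of $m$ users in the seed, and run Algorithm 2 on these users with budget $\varepsilon_1$. Return
$$\tilde d=\frac1{\theta_1}\Big(\frac1m\sum_ub_u-\frac{1-\theta_1}2\Big)+\mathrm{Laplace}\Big(0,\frac1{m\theta_1\varepsilon_2}\Big).$$
The first term has sensitivity $1/(m\theta_1)$. By Theorem 4.2(ii), the algorithm is user-level $\varepsilon$-pan-private. It is unbiased, with variance
$$\frac{\theta_1^{-2}-1}{4m}+\frac{d(1-d)(U-m)}{m(U-1)}+\frac2{(m\theta_1\varepsilon_2)^2}\le\frac1{4m\theta^2}-\frac1{4U}+o(1/m).$$
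The main term is at least $(\theta^{-2}-1)/(4m)$, so this has the required form. For $m=U$, the main term equals $1/(4U\sinh^2(\varepsilon/2))$.

We proceed with the *lower bound*. Clip the output to $[0,1]$ and round it to a grid of mesh $\eta$ in that interval. This adds at most $2\eta$ to the mean squared error, and Theorem 5.1 adds at most $\eta$ more. Since $\eta$ is arbitrary, it suffices to find one prior under which every decision tree with at most $2^m$ leaves has the stated error. For unlimited memory, use Theorem 4.1 with $\eta=U^{-2}$ instead. The horizon is then polynomial, and $M$ is a decision tree with $2^U$ leaves.

We adapt the proof of the van Trees inequality [10]. Recode bits as $\pm1$, so that the density is $(1+\bar x)/2$, where $\bar x$ is the mean of the records. Let $w=m^{-1/4}$, and draw $s$ from the density
$$\phi(s)=w^{-1}\cos^2\big(\pi s/(2w)\big),\qquad s\in[-w,w].$$
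Its Fisher information is $\pi^2/w^2$. Given $s$, draw the $x_u$ independently with mean $s$. The entries of $y=\mathrm{RR}_\varepsilon(x)$ are then independent with mean $\theta s$.

Fix a tree. Let $Y$ be the leaf it reaches, let $\mathcal Q$ be the set of coordinates it reads, and let $q=\mathbb E|\mathcal Q|$. Write $h$ for the binary entropy in bits. By the chain rule, the entropy of $Y$ for a given $s$ is $h(\frac{1+\theta s}2)\,\mathbb E[|\mathcal Q|\mid s]$. This is at most $m$, so
$$q\le m\big/h\big(\tfrac{1+w}2\big)=(1+o(1))\,m .$$

The joint density of $(s,Y)$ is $\phi(s)\prod_{u\in\mathcal Q}\frac{1+\theta sy_u}2$. Its logarithmic derivative in $s$ is
$$\Psi=\frac{\phi'(s)}{\phi(s)}+\sum_{u\in\mathcal Q}\frac{\theta y_u}{1+\theta sy_u}.$$
Given $s$, the summands in the order read are martingale differences of variance $\theta^2/(1-\theta^2s^2)$. Hence
$$\mathbb E\Psi^2\le\frac{\pi^2}{w^2}+\frac{\theta^2q}{1-w^2}\le(1+o(1))\,\theta^2m .$$

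Given $(s,Y)$, the records are independent. The mean of $x_u$ is $s$ for $u\notin\mathcal Q$, and it is $(s+\theta y_u)/(1+\theta sy_u)$ for $u\in\mathcal Q$. With $g(s,Y)=\mathbb E[\bar x\mid s,Y]$, direct computation gives
$$\partial_sg=\frac1U\Big(U-|\mathcal Q|+\sum_{u\in\mathcal Q}\frac{1-\theta^2}{(1+\theta sy_u)^2}\Big),\qquad\mathrm{var}(\bar x\mid s,Y)=\frac{1-s^2}U\,\partial_sg .$$
Put $b=1-\theta^2m/U$, which is at least $1-\theta^2>0$. Then
$$\mathbb E\,\partial_sg\ge\frac{1-\theta^2q/U}{(1+w)^2}\ge(1-o(1))\,b .$$

We may replace the tree's estimate of $\bar x$ by its mean $f(Y)$ at each leaf, since this does not increase the error. The density $\phi$ vanishes at $\pm w$, so integration by parts gives $\mathbb E[(f-g)\Psi]=\mathbb E\,\partial_sg$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}
\mathbb E(f-\bar x)^2&=\mathbb E(f-g)^2+\mathbb E\,\mathrm{var}(\bar x\mid s,Y)\\
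&\ge(1-o(1))\Big(\frac{b^2}{\theta^2m}+\frac bU\Big)=(1-o(1))\Big(\frac1{\theta^2m}-\frac1U\Big).
\end{aligned}$$
All estimates are uniform over $U\ge m$. Dividing by 4 converts this into the bound for the density. ∎
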